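# POLYNOMIAL-TIME NEURAL PREFERENCE LEARNING FROM TWICE-LABELED CLOSE GAUSSIAN PAIRS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-layer ReLU reward can be fitted by convex optimization once its activation patterns are known, but listing all patterns takes time exponential in the dimension. We ask when preference data reveal the right patterns efficiently. We consider bias-free rewards of width $s$ and weight norm $B$, Bradley–Terry labels, and standard Gaussian representations in $\mathbb R^d$ with known within-pair correlation $\rho$. With one label per pair, we prove that polynomial-time learning is impossible for every $\rho$, assuming that continuous learning with errors is hard. With two independent labels per pair and $1-\rho\le(\varepsilon/2sB)^C$, for a universal constant $C$, we learn every such reward to out-of-sample error $\varepsilon$ in time polynomial in $d,s,B,1/\varepsilon$ and $1/(1-\rho)$. The learner makes no queries and returns at most $s+2$ neurons. It needs no sign, rank, separation or restricted eigenvalue condition. The exponents are large, and the result concerns tractability rather than the minimax rate.

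## 1 INTRODUCTION

Reward models are commonly trained on judgments about which of two responses to a prompt is better. Such data differ from regression data in two ways: the two responses are dependent, and one pair can be judged more than once. We show that these features together can change the computational complexity of reward learning.

Most theory for preference learning concerns sample size. This includes guarantees for linear rewards (Zhu et al., 2023) and analyses of pairwise losses over more general classes (Pukdee et al., 2026; Lee et al., 2026). Our starting point is Anonymous (2027), who fit two-layer ReLU rewards through the convex formulation of Pilanci & Ergen (2020). Under eigenvalue conditions, they obtain the in-sample minimax rate when the reward is supported on a retained list of activation patterns. That list is sampled without looking at the labels, and the complete list can be exponentially long. Their analysis therefore leaves open how to find the patterns.

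The same search is the main obstacle in learning width-$s$ networks from independent Gaussian examples. The general algorithms known to us take time $(ds/\varepsilon)^{O(s)}$ (Diakonikolas & Kane, 2024a), or time polynomial in $d$ and exponential in the other parameters (Chen et al., 2021b). For positive output weights, the bounds improve to $\mathrm{poly}(d)(s/\varepsilon)^{O(\log^2s)}$ and $\mathrm{poly}(d,s)2^{\mathrm{poly}(1/\varepsilon)}$ (Diakonikolas & Kane, 2020; 2024b). Weights of both signs can cancel all low-order moments (Diakonikolas et al., 2020), and networks with biases and noisy outputs are cryptographically hard to learn (Li et al., 2025). Fully polynomial time is possible if the learner chooses its inputs (Chen et al., 2021a). For Boolean functions, Bshouty et al. (2005) showed that correlated random examples can sometimes replace such queries. This suggests our question: *can passively collected comparisons identify the patterns of an arbitrary two-layer ReLU reward in polynomial time?*

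We study this question in the correlated Gaussian design used for the synthetic experiments of Anonymous (2027). With one label per pair, the answer is no at every correlation, under a standard lattice assumption (Theorem 1). With two labels per pair, the answer is yes once the responses are polynomially close (Theorem 2). The product of the labels measures the squared reward difference. For close responses, each kink of the reward contributes to this square with the same sign, which removes the cancellation between neurons. We then locate the kinks by a new coarse-to-fine search. To our knowledge, this is the first fully polynomial guarantee from passive data for bias-free two-layer ReLU networks with arbitrary signs and directions.

## 2 PREFERENCE LEARNING WITH REPEATED LABELS

### 2.1 Preference model and reward class

We observe $n$ independent comparisons. The two responses in a comparison have representations
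$$X_j=\sqrt\rho\,z+\sqrt{1-\rho}\,\epsilon_j,\qquad j\in\{0,1\},$$
where $z,\epsilon_0,\epsilon_1$ are independent $N(0,I_d)$ vectors, $d\ge2$, and $\rho\in[0,1)$ is known. Equivalently,
$$X_1=aZ+\tau G,\qquad X_0=aZ-\tau G,\qquad \tau=\sqrt{(1-\rho)/2},\quad a=\sqrt{1-\tau^2},\tag{1}$$
with $Z,G$ independent $N(0,I_d)$. Both are computable from the pair.

Write $\Delta r=r(X_1)-r(X_0)$ and $\sigma(t)=(1+e^{-t})^{-1}$. A Bradley–Terry label $Y\in\{-1,+1\}$ satisfies
$$\mathbb P(Y=y\mid X_1,X_0)=\sigma(y\Delta r^\star),\qquad\text{so that}\qquad \mathbb E[Y\mid X_1,X_0]=\tanh(\Delta r^\star/2).$$
A *twice-labeled* pair comes with two such labels $Y,Y'$ that are independent given the pair.

For $B\ge1$, the reward class is
$$\mathcal R_{s,B}=\Big\{x\mapsto\sum_{j=1}^s\theta_{2j}(\theta_{1j}^\top x)_+:\ \sum_{j=1}^s|\theta_{2j}|\,\|\theta_{1j}\|_2\le B\Big\}.$$
The constraint bounds the balanced weight-decay penalty. The width may exceed $d$. We use the out-of-sample loss
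$$\mathcal E(\widehat r,r^\star)=\operatorname{Var}_{X\sim N(0,I_d)}\{\widehat r(X)-r^\star(X)\},$$
which is half the mean squared error of the reward difference between two fresh independent responses.

### 2.2 Proposed convex estimator

The estimator first selects a list $\mathcal L$ of unit vectors, each of which defines an activation pattern. Let $\ell(t)=\log(1+e^{-t})$. On a held-out half of the comparisons, it then solves the convex program
$$\widehat r\in\arg\min_{r\in\mathcal H}\ \operatorname{avg}\,\ell(Y\Delta r),\qquad \mathcal H=\Big\{b^\top x+\sum_{v\in\mathcal L}\beta_v|v^\top x|:\ \|b\|_2,\ \|\beta\|_1\le B/2\Big\}.\tag{2}$$
Since $|t|=2(t)_+-t$, the solution is a ReLU network with at most $|\mathcal L|+2$ neurons.

Selection uses the agreement function $F(g)=\mathbb E[YY'\mid G=g]$. For the reward $\alpha|w^\top x|$ with $\|w\|_2=1$,
$$F(g)=\alpha^2\tau^2(w^\top g)^2-\frac{4\alpha^2\tau^3}{3\sqrt{2\pi}}\,|w^\top g|^3+O(\tau^4).$$
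The cubic term comes from pairs that straddle the kink, and its sign does not depend on that of $\alpha$. Lemma 3 shows that this structure survives in an arbitrary network, including one with nearly parallel neurons.

### 2.3 Computation

For unit vectors, let $\operatorname{dist}(v,w)=\sqrt{1-(v^\top w)^2}=\|vv^\top-ww^\top\|_{\rm op}$. This is a metric on lines. Let $H_K$ be the Hermite polynomial of degree $K$, normalized in $L^2(N(0,1))$. Given a target error $\varepsilon\in(0,1)$, set
$$N=2sB/\varepsilon,\qquad\delta=c_0/N^2,\qquad m=\lceil C_1\log N\rceil,\qquad\kappa=8B^2\tau^3/(\pi a),$$
where $c_0$ is a small and $C_1$ a large universal constant.

We use two statistics, each averaged over a fresh batch whenever it is computed. The first scores a direction $v$ at an even degree $K$:
$$\widehat Q(v,K)=(-1)^{K/2+1}\kappa^{-1}\operatorname{avg}\big[YY'H_K(v^\top G)\big].\tag{3}$$
For the second, attach an artificial $G'\sim N(0,I_d)$ to each comparison and put $\zeta=(I-vv^\top)(G+\mathrm iG')$. Given an even $q\ge0$ and a matrix $V_{t-1}$ with orthonormal columns in $(\mathbb R^d)^{\otimes(t-1)}$, define
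$$\widehat M_t=\frac{(-1)^{q/2+t+1}}{\kappa\sqrt{(2t)!}}\operatorname{avg}\big[YY'H_q(v^\top G)\operatorname{Re}(yy^\top)\big],\qquad y=(V_{t-1}\otimes I_d)^\top\zeta^{\otimes t}.\tag{4}$$
The transposes involve no complex conjugation.

**Algorithm 1** Pattern selection and convex fitting

1. Let $\mathcal L$ consist of one arbitrary unit vector, and set $R=1$.
2. While $R>\delta$, initialize a candidate set $\mathcal C=\mathcal L$ and perform the following steps.
   - **Compress.** For each $v\in\mathcal L$ and each even $q\in[0,400(2m+3)/R^2]$, start from $V_1=I_d$. For $t=2,\dots,m$, let $U_t$ hold orthonormal eigenvectors for the $s$ largest eigenvalues of $\widehat M_t$ (all eigenvectors if there are fewer), and set $V_t=(V_{t-1}\otimes I_d)U_t$. Then compute $\widehat M_{m+1}$.
   - **Propose.** For each such $(v,q)$, repeat the following $8^m$ times. Draw independent $\xi_1,\dots,\xi_m\sim N(0,I_d)$ and set $\bar\xi=V_m^\top(\xi_1\otimes\dots\otimes\xi_m)$. Let $\widehat e$ be a top unit eigenvector of $\widehat\Psi=(\bar\xi\otimes I_d)^\top\widehat M_{m+1}(\bar\xi\otimes I_d)$. Add to $\mathcal C$ the normalizations of the nonzero vectors $v\cos\vartheta+\widehat e\sin\vartheta$, for $\vartheta\in(R/20)\mathbb Z\cap[0,2\pi]$.
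   - **Prune.** Delete each $v\in\mathcal C$ with $\widehat Q(v,2\lceil50m/R^2\rceil)<3e^{-2m}$. Let $\mathcal L$ be a maximal subset of the survivors with pairwise distances greater than $2R/5$. Replace $R$ by $R/2$.
3. Return the solution of equation 2.

The matrices $V_t$ are never formed. They are applied only to product tensors, through
$$V_t^\top(x_1\otimes\dots\otimes x_t)=U_t^\top\big[V_{t-1}^\top(x_1\otimes\dots\otimes x_{t-1})\otimes x_t\big].$$
Each $\widehat M_t$ has at most $sd^2$ rows, and $8^m=N^{O(1)}$. The running time is therefore polynomial in $n$, $d$ and $N$. We count real arithmetic operations and Gaussian draws. Inverse-polynomial accuracy suffices for the eigendecompositions and for equation 2.

The recursive compression is due to Liu & Li (2022) and was developed further by Diakonikolas & Kane (2024b). Reweighting by products of random linear forms follows Barak et al. (2015). These tools alone locate a direction to constant accuracy. The factor $H_q(v^\top G)$ magnifies a neighborhood of $v$, so that constant accuracy suffices at every scale. Pruning stops the list from growing between scales.

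## 3 THEORETICAL ANALYSIS

### 3.1 Computational lower bound for one label

**Assumption 1** (Continuous learning with errors). *Fix any $c>0$ and let $\beta=D^{-c}$. Let $w$ be uniform on the unit sphere of $\mathbb R^D$. No polynomial-time algorithm distinguishes, with constant advantage, independent samples*
$$(V,\vartheta),\qquad V\sim N(0,8\pi D\,I_D),\quad\vartheta=w^\top V+e\bmod2\pi,\quad e\sim N(0,\beta^2),$$
*from samples in which $\vartheta$ is uniform and independent of $V$.*

Up to normalization, this is the problem of Bruna et al. (2021) with frequency $2\sqrt D$. They prove that an efficient distinguisher would give an efficient quantum algorithm for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors.

**Theorem 1** (Hardness with one label). *Suppose Assumption 1 holds. Let $s=4d^3$ and $B=d^6$, and let $\rho=\rho(d)\in[0,1)$ be any efficiently computable sequence. Consider estimators that see one label per pair, run in time $\mathrm{poly}(d)$, and return a function that can be evaluated in polynomial time. No such estimator achieves $\mathcal E(\widehat r,r^\star)\le d^{-8}$ with probability at least $2/3$ for all $r^\star\in\mathcal R_{s,B}$ and all large $d$.*

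The proof, in Appendix A, shows that the labels are computationally indistinguishable from fair coins. Like Song et al. (2021) and Li et al. (2025), we use a rapidly oscillating target. Here the target must also be bias-free, and the responses may be arbitrarily close. The reduction succeeds because the mean label is an odd function of the margin, and odd powers of our margin have negligible low-frequency content.

### 3.2 Estimation upper bound for two labels

**Theorem 2** (Polynomial-time learning with two labels). *There is a universal constant $C$ with the following property. Let $r^\star\in\mathcal R_{s,B}$, $\varepsilon\in(0,1)$ and $N=2sB/\varepsilon$. Suppose we observe $n$ twice-labeled pairs from equation 1, where*
$$\tau\le N^{-C},\qquad n\ge d^4N^C\tau^{-6}.$$
*Given $s,B,\varepsilon$ and $\rho$, Algorithm 1 runs in time polynomial in $n$. With probability at least $0.9$, it returns a bias-free ReLU network with at most $s+2$ neurons and $\mathcal E(\widehat r,r^\star)\le\varepsilon^2$.*

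The proof occupies Appendices B and C. The condition on $\tau$ does not involve $d$ or the angles between neurons. Applying both theorems to the same class and design isolates the effect of the second label.

**Corollary 1** (Separation). *There is a constant $C'$ such that the following holds for $s=4d^3$, $B=d^6$ and $\tau=d^{-C'}$. Every reward in $\mathcal R_{s,B}$ can be learned to loss $d^{-8}$ in time $\mathrm{poly}(d)$ from twice-labeled pairs. Under Assumption 1, this is impossible in polynomial time from once-labeled pairs.*

**Remark 1.** *Selection uses only that $YY'$ is bounded and has conditional mean $\mathrm{const}+(\Delta r^\star)^2/4+O((\Delta r^\star)^4)$. In the model of Rao & Kupper (1967) with a known threshold $t_0>0$, a tie at margin $t$ has probability $1-\sigma(t-t_0)-\sigma(-t-t_0)=\mathrm{const}-\sigma''(-t_0)t^2+O(t^4)$. A rescaled tie indicator can therefore replace $YY'$ in the selection stage, with constants depending on $t_0$.*

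**Remark 2.** *We do not know whether closeness is necessary when two labels are available. At $\rho=0$, exact reward values at independent Gaussian inputs simulate any number of labels. Extending Theorem 2 to that case would thus give a fully polynomial algorithm for learning bias-free two-layer networks from ordinary noiseless examples.*

## 4 CONCLUSION

For sufficiently close Gaussian responses, a second label allows the activation patterns of any bias-free two-layer ReLU reward to be selected in polynomial time, and a small convex program then recovers the reward. Under a lattice assumption, no polynomial number of additional once-labeled pairs has the same effect. We have not optimized the exponents or run experiments, and our sample bound is far from the minimax rate. Practical exponents, moderate correlations, biases and non-Gaussian representations remain open.

## A PROOF OF THEOREM 1

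Put $D=d-1$, $\varsigma_0=\sqrt{8\pi D}$, $L=D^3$ and $\Gamma=3D^2$. We call the two cases of Assumption 1 *planted* and *null*.

### A.1 Technical lemmas

**Lemma 1** (Changing the frequency). *Let $\varsigma\ge D\varsigma_0$. A sample from Assumption 1 can be converted, with success probability at least $1/e$, into a pair $(V,\vartheta)$ with $V\sim N(0,\varsigma^2I_D)$. In the planted case, $\vartheta=w^\top V+e'\bmod 2\pi$ with $\mathbb E|e'|\le\varsigma\beta$. In the null case, $\vartheta$ is uniform and independent of $V$.*

*Proof.* Multiply both parts of the sample by the integer $J=\lceil\varsigma/\varsigma_0\rceil\le\varsigma$. This multiplies the noise by $J$ and preserves uniformity modulo $2\pi$. Accept the resulting vector $V$ with probability $\exp\{-\|V\|_2^2(\varsigma^{-2}-(J\varsigma_0)^{-2})/2\}$. An accepted vector has the required law. The acceptance probability is $(\varsigma/(J\varsigma_0))^D\ge(1+1/D)^{-D}\ge1/e$. □

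**Lemma 2** (An oscillating profile). *Define*
$$\psi(x)=\binom{2L}{L}^{-1}\sum_{|j|\le L}(-1)^j\binom{2L}{L+j}(1-|x-j|)_+.$$
*Then $\psi(x)=\mathbb Ee^{\mathrm i\Omega x}$ for a symmetric random variable $\Omega$ with $\mathbb P(|\Omega|>T)=O(L/T)$. Except with probability $(2L+1)e^{-D/4}$, $\Omega$ lies within $1/D$ of an odd multiple of $\pi$.*

*Proof.* By the binomial theorem,
$$\widehat\psi(\omega)=4^L\binom{2L}{L}^{-1}\sin^{2L}(\omega/2)\,\frac{\sin^2(\omega/2)}{(\omega/2)^2}\ge0.$$
Since $\psi(0)=1$, the function $\widehat\psi/2\pi$ is a probability density. The leading constant is at most $2L+1$, which gives the tail bound. At distance more than $1/D$ from the odd multiples of $\pi$, we have $\sin^{2L}(\omega/2)\le\cos^{2L}(1/(2D))\le e^{-D/4}$. The last factor of $\widehat\psi$ integrates to $2\pi$, and the final claim follows. □

### A.2 Proof of the main theorem

**Part 1. The hard rewards.** Write $x=(t,\bar x)\in\mathbb R\times\mathbb R^D$ and define
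$$r_w(x)=D^{-1}|t|\,\psi(\Gamma w^\top\bar x/t).$$
The identity $2(1-|x|)_+=|x-1|-2|x|+|x+1|$ gives $\psi(x)=\sum_{|j|\le L+1}c_j|x-j|$ with $\sum_j|c_j|\le2(2L+1)$. Hence
$$r_w(x)=D^{-1}\sum_jc_j|\Gamma w^\top\bar x-jt|.$$
This is a bias-free network with $2(2L+3)\le4d^3$ neurons and weight norm $O(D^5)$. Thus $r_w\in\mathcal R_{s,B}$ for large $d$.

**Part 2. The mean label as a mixture of cosines.** Split $Z=(z,\bar Z)$, $G=(g,\bar G)$ and $X_j=(t_j,\bar X_j)$. Condition on $(z,g)$ and suppose that $z^2+g^2\le D$. Then $u=(|t_0|+|t_1|)/(2D)\le D^{-1/2}$.

Write $\tanh x=\sum_{p\text{ odd}}b_px^p$. For large $D$, $\sum_p|b_p|u^p=\tan u\le1$. For odd $p$, draw independent copies $\Omega_1,\dots,\Omega_p$ of $\Omega$. Also draw independent indices $I_1,\dots,I_p\in\{0,1\}$, with probabilities proportional to $|t_0|$ and $|t_1|$. Put
$$\chi=\prod_{l=1}^p(2I_l-1),\qquad V=\Gamma\sum_{l=1}^p\Omega_l\bar X_{I_l}/t_{I_l}.$$
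By Lemma 2 and independence, $(\Delta r_w/2)^p=u^p\,\mathbb E[\chi\cos(w^\top V)\mid X_1,X_0]$. The following procedure therefore generates an exact Bradley–Terry label. With probability $|b_p|u^p$, choose the odd integer $p$ and draw a sign with mean $\operatorname{sign}(b_p)\chi\cos(w^\top V)$. With the remaining probability, draw a fair sign.

**Part 3. The frequencies are large.** Substituting equation 1 gives $V=A_1\bar Z+A_2\bar G$, where
$$(A_1,A_2)=\Gamma\sum_{l=1}^p\frac{\Omega_l}{t_{I_l}}\big(a,(2I_l-1)\tau\big),\qquad A_1z+A_2g=\Gamma\sum_{l=1}^p\Omega_l.$$
Suppose that $p\le D$ and that every $\Omega_l$ is within $1/D$ of an odd multiple of $\pi$. Since $p$ is odd, $|\sum_l\Omega_l|\ge\pi-1>2$. Cauchy–Schwarz then gives
$$\varsigma:=\|(A_1,A_2)\|_2\ge2\Gamma/\sqrt D\ge D\varsigma_0.$$
If also all $|\Omega_l|\le T$ and both $|t_j|\ge1/T$, then $\varsigma\le\Gamma DT^2$. Given $z^2+g^2\le D$, the event $p>D$ has probability at most $D^{-D/2}\tan1$. All conditions imposed in Parts 2 and 3 therefore hold except with probability $e^{-c'D}+O(D^4/T)$, for a constant $c'>0$.

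**Part 4. Simulation without $w$.** First draw $(z,g)$, $p$ and the $(\Omega_l,I_l)$. If no $p$ is chosen, complete the pair with fresh Gaussians and output a fair sign. Abort if one of the preceding conditions fails. Otherwise obtain $(V,\vartheta)$ from Lemma 1 at scale $\varsigma$, aborting after $D$ unsuccessful attempts. Draw an independent $V'\sim N(0,I_D)$ and set
$$\bar Z=\varsigma^{-1}(A_1V/\varsigma-A_2V'),\qquad\bar G=\varsigma^{-1}(A_2V/\varsigma+A_1V').$$
Given the auxiliary variables, these are independent standard Gaussians, and $A_1\bar Z+A_2\bar G=V$. Output the pair with a label of mean $\operatorname{sign}(b_p)\chi\cos\vartheta$.

In the planted case, the output is within total variation distance
$$e^{-c''D}+O(D^4/T)+\Gamma DT^2\beta$$
of a comparison labeled by $r_w$, for a constant $c''>0$. In the null case, it is within the same distance of a pair with an independent fair label. Given any polynomial number of samples, choose a polynomial $T$ and then an inverse polynomial $\beta$ so that the total distance is $o(1)$. This works for every $\rho$.

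**Part 5. The distinguisher.** Run the supposed estimator on simulated data. Simulate $D^7$ further comparisons with $\rho=0$, and average $Y\operatorname{sign}(\Delta\widehat r)$ over them. For fair labels, the mean is zero. For labels from $r_w$, it is at least
$$\mathbb E|\tanh(\Delta r_w/2)|-\mathbb E|\Delta\widehat r-\Delta r_w|.$$
The event $\{1\le|t_1|\le2,\ |\Gamma w^\top\bar X_1|\le1/4,\ |t_0|\le1/4\}$ has probability of order $1/\Gamma$. On this event $\Delta r_w\ge1/(4D)$, because $|\psi|\le1$ and $\psi\ge1/2$ on $[-1/4,1/4]$. The first term is therefore at least a constant times $D^{-3}$. When the estimator succeeds, the second term is at most $\sqrt2d^{-4}$. The average has standard deviation at most $D^{-7/2}$, so thresholding it gives advantage $2/3-o(1)$. This contradicts Assumption 1. □

## B THE AGREEMENT FUNCTION

Write $r^\star(x)=b^\top x+\sum_j\alpha_j|w_j^\top x|$, with unit vectors $w_j$, $\|b\|_2\le B/2$ and $\sum_j|\alpha_j|\le B/2$. Assume $s\sqrt\tau\le1/10$.

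Join two neurons if their distance is at most $\sqrt\tau$, and call the connected components *clusters*. For each cluster $\nu$, choose one of its directions as its center $u_\nu$, and put $A_\nu=\sum_{j\in\nu}\alpha_j$. Then $\operatorname{dist}(w_j,u_\nu)\le s\sqrt\tau$ for $j\in\nu$. After changing the signs of the $w_j$, we may assume $\|w_j-u_\nu\|_2\le\sqrt2s\sqrt\tau$.

Below, $\phi$ is the standard normal density, and all implied constants are universal.

**Lemma 3** (Kinks do not cancel). *There are functions $E_\nu$ on $\mathbb R$ with $E_\nu\ge A_\nu^2/(sB^2)$ and $\sum_\nu E_\nu\le1$ such that*
$$F(g)=P(g)+\kappa\Big\{\sum_\nu f_\nu(u_\nu^\top g)+\varrho(g)\Big\},\qquad\|\varrho\|_{L^2}=O(s\sqrt\tau+B^2\tau).$$
*Here $P$ is a polynomial of degree at most two. For even $K\ge4$, the $K$th Hermite coefficient of $f_\nu$ is $(-1)^{K/2+1}c_\nu(K)$, where*
$$c_\nu(K)=\frac1{\sqrt{K!}}\int\lambda^{K-4}E_\nu(\lambda)\phi(\lambda)\,\mathrm d\lambda.\tag{5}$$

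*Proof.* First, we reduce to pairs of neurons. Conditional independence of the labels gives $F(g)=\mathbb E_Z\tanh^2(\Delta r^\star/2)$. We have $|\tanh^2(t/2)-t^2/4|\le t^4$ and
$$|\Delta r^\star|\le2\tau\Big(|b^\top g|+\sum_j|\alpha_j||w_j^\top g|\Big).$$
Hence $F=\frac14\mathbb E_Z(\Delta r^\star)^2$ up to an $L^2$ error of $O(B^4\tau^4)$. Put $y_j=\tau w_j^\top g/a$ and
$$D_j=|w_j^\top X_1|-|w_j^\top X_0|=a\int_{-y_j}^{y_j}\operatorname{sign}(w_j^\top Z+t)\,\mathrm dt.$$
Since $\mathbb E_ZD_j=0$,
$$\mathbb E_Z(\Delta r^\star)^2=4\tau^2(b^\top g)^2+\sum_{j,l}\alpha_j\alpha_l\,\mathbb E_Z[D_jD_l].$$

Second, we expand one pair. Suppose $w_j^\top w_l\ge0$. Let $\omega=\|w_j-w_l\|_2\le\sqrt2$ and
$$S(t,t')=\mathbb E\big[\operatorname{sign}(w_j^\top Z+t)\operatorname{sign}(w_l^\top Z+t')\big].$$
The derivative of a bivariate normal distribution function in its correlation equals its density (Plackett, 1954). Integrating from correlation zero, with the correlation written as $1-x^2/2$, gives
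$$S(t,t')=S_0(t,t')+\frac2\pi\int_\omega^{\sqrt2}\exp\Big\{-\frac{(t-t')^2}{2x^2}-\frac{(t+t')^2}{2(4-x^2)}\Big\}\frac{\mathrm dx}{\sqrt{1-x^2/4}}.$$
Here $S_0$ is the value at correlation zero, and $|S_0(t,t')|\le|tt'|$.

Subtract the value at $(0,0)$. Dropping the second term in the exponent costs $O(t^2+t'^2)$. The resulting factor $1-e^{-(t-t')^2/(2x^2)}$ is at most $(t-t')^2/(2x^2)$. Replacing the Jacobian, which is $1+O(x^2)$, by one and extending the integral to infinity therefore costs the same order. Uniformly in $\omega$,
$$S(t,t')-S(0,0)=-\frac2\pi J_\omega(t-t')+O(t^2+t'^2),$$
where
$$J_\omega(h)=\int_\omega^\infty\big(1-e^{-h^2/(2x^2)}\big)\mathrm dx=\frac1{\sqrt{2\pi}}\int\frac{1-\cos\lambda h}{\lambda^2}\,e^{-\omega^2\lambda^2/2}\,\mathrm d\lambda.$$
The second form follows by writing $e^{-h^2/(2x^2)}$ as the characteristic function of $N(0,x^{-2})$. The two forms give $0\le J_\omega(h)\le\min\{h^2/(2\omega),2|h|\}$. Setting $I_\omega(y,y')=\int_{-y}^y\int_{-y'}^{y'}J_\omega(t-t')\,\mathrm dt'\mathrm dt$, we obtain
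$$a^{-2}\,\mathbb E_Z[D_jD_l]=4y_jy_lS(0,0)-\frac2\pi I_\omega(y_j,y_l)+O(y_j^4+y_l^4).$$
The first term is quadratic in $g$ and is absorbed into $P$.

Third, we collect the clusters. If $j$ and $l$ lie in different clusters, apply the expansion with $w_l$ replaced by $-w_l$ if necessary, which leaves $D_l$ unchanged. Then $\omega>\sqrt\tau$, so $I_\omega(y_j,y_l)$ has $L^2$ norm $O(\tau^{7/2})$.

If $j,l\in\nu$, then $w_j^\top w_l\ge0$ already. The partial derivatives of $I_\omega$ are $O(y^2+y'^2)$. Replacing both $y_j$ and $y_l$ by $\tau x/a$, where $x=u_\nu^\top g$, therefore costs $O(s\tau^{7/2})$ in $L^2$. Integrating over $t,t'$ and rescaling $\lambda$ by $a/(2\tau)$ gives
$$I_\omega\Big(\frac{\tau x}a,\frac{\tau x}a\Big)=\frac{16\tau^3}{a^3\sqrt{2\pi}}\int\frac{\cos\lambda x-1+\lambda^2x^2/2}{\lambda^4}\,e^{-a^2\lambda^2\omega^2/(8\tau^2)}\,\mathrm d\lambda.$$
Summing over pairs yields the stated decomposition, with
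$$E_\nu(\lambda)=\frac1{B^2}\sum_{j,l\in\nu}\alpha_j\alpha_l\,e^{-a^2\lambda^2\|w_j-w_l\|_2^2/(8\tau^2)},$$
$$f_\nu(x)=-\frac1{\sqrt{2\pi}}\int\frac{\cos\lambda x-1+\lambda^2x^2/2}{\lambda^4}E_\nu(\lambda)\,\mathrm d\lambda.$$
The fraction is nonnegative and has integral $O(|x|^3)$, so Fubini's theorem applies. For even $K$, the $K$th Hermite coefficient of $\cos\lambda x$ is $(-1)^{K/2}\lambda^Ke^{-\lambda^2/2}/\sqrt{K!}$. This proves equation 5.

Finally, we bound $E_\nu$. The upper bound follows from $\sum_j|\alpha_j|\le B$. The lower bound is an instance of an inequality of Vybíral (2020). A Gaussian kernel is the square of another Gaussian kernel, so the exponentials in $E_\nu(\lambda)$ equal $(k_j^\top k_l)^2$ for some unit vectors $k_j$. The matrix $\sum_{j\in\nu}\alpha_jk_jk_j^\top$ has rank at most $s$, trace $A_\nu$ and squared Frobenius norm $B^2E_\nu(\lambda)$. Cauchy–Schwarz on its eigenvalues gives $A_\nu^2\le sB^2E_\nu(\lambda)$. □

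Call a cluster *heavy* if $|A_\nu|\ge\varepsilon/(20s)$, and put $\mu=1/(100N^3)$. A heavy cluster has $E_\nu\ge\mu$. For even $K\ge4$, the bounds $1/K\le((K-1)!!)^2/K!\le1$ imply $K^{-5/2}\le(K-5)!!/\sqrt{K!}\le1$. Consequently,
$$c_\nu(K)\ge0,\qquad\sum_\nu c_\nu(K)\le1,\qquad c_\nu(K)\ge\mu K^{-5/2}\ \text{ if $\nu$ is heavy}.\tag{6}$$

## C PROOF OF THEOREM 2

### C.1 Technical lemmas

Fix a unit vector $v$ and an even $q\ge0$. Let $x_\nu=\operatorname{dist}(v,u_\nu)$, and write $(I-vv^\top)u_\nu=x_\nu e_\nu$ with a unit vector $e_\nu$. For even $k\ge4$, define the local weights
$$p_\nu(k)=c_\nu(q+k)\Big[\binom{q+k}{k}(1-x_\nu^2)^qx_\nu^{2k}\Big]^{1/2}.\tag{7}$$
The bracket is a binomial probability, so $\sum_\nu p_\nu(k)\le1$. The targets of equations 3 and 4 are
$$Q(v,K)=\sum_\nu c_\nu(K)(v^\top u_\nu)^K,\qquad M_t=\sum_\nu p_\nu(2t)\,y_{\nu,t}y_{\nu,t}^\top,\qquad y_{\nu,t}=(V_{t-1}\otimes I_d)^\top e_\nu^{\otimes t}.$$

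**Lemma 4** (Estimation). *For batch size $n_0$ and $t\ge2$,*
$$\|\mathbb E\widehat M_t-M_t\|_{\rm op}\le2^t\|\varrho\|_{L^2},\qquad\mathbb E\|\widehat M_t-\mathbb E\widehat M_t\|_F^2\le\frac{s^2d^44^t}{\kappa^2n_0}.$$
*For even $K\ge4$, $\widehat Q(v,K)$ has bias at most $\|\varrho\|_{L^2}$ and variance at most $1/(\kappa^2n_0)$.*

*Proof.* For a real tensor $A$ of order $k$, let
$$\Phi=H_q(v^\top G)\operatorname{Re}\langle A,\zeta^{\otimes k}\rangle/\sqrt{k!}.$$
The vector $\zeta$ is a circular complex Gaussian on $v^\perp$, independent of $v^\top G$. In an orthonormal basis of $v^\perp$, its distinct monomials are orthogonal and $\mathbb E|\zeta_i|^{2j}=2^jj!$. Hence $\mathbb E\Phi^2\le2^k\|A\|_F^2$.

Shifting the mean of $G$ to $u$ gives
$$\mathbb E\big[e^{u^\top G-\|u\|_2^2/2}\,\Phi\big]=\frac{(v^\top u)^q\,\langle A,((I-vv^\top)u)^{\otimes k}\rangle}{\sqrt{q!\,k!}}.$$
For a unit vector $u$, replace $u$ by $\lambda u$ and compare powers of $\lambda$ to get
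$$\mathbb E[H_K(u^\top G)\Phi]=\mathbf 1\{K=q+k\}\binom Kk^{1/2}(v^\top u)^q\,\langle A,((I-vv^\top)u)^{\otimes k}\rangle.$$
Ridge Hermite polynomials span all polynomials, so $\Phi$ is orthogonal to $P$ when $q+k\ge4$.

Now $\mathbb E[YY'\Phi]=\mathbb E[F(G)\Phi]$. Apply Lemma 3 with $k=2t$ and $A=(V_{t-1}\otimes I_d)x\otimes(V_{t-1}\otimes I_d)x'$, for unit vectors $x,x'$. Then $\|A\|_F=1$, and Cauchy–Schwarz applied to $\varrho$ gives the bias bound. Since $|YY'|=1$, summing variances over at most $s^2d^4$ entries gives the second bound. The case $k=0$, $q=K$ gives the claims for $\widehat Q$. □

Put $k_*=2m+2$, $\gamma=1/100$ and $\alpha=10^{-8}\mu\delta^5/(k_*+1)^3$.

**Lemma 5** (Choosing the magnification). *Let $J$ be a heavy cluster with $x_J>R/10$, where $\delta<R\le1$. Some even $q\le400(k_*+1)/R^2$ gives $p_J(k_*)\ge\alpha$.*

*Proof.* The numbers $\pi_q=\binom{q+k_*}{k_*}x_J^{2k_*+2}(1-x_J^2)^q$ form a negative binomial distribution with mean at most $(k_*+1)/x_J^2$. The even integers have mass at least $1/2$, because
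$$\sum_q(-1)^q\pi_q=\big(x_J^2/(2-x_J^2)\big)^{k_*+1}>0.$$
By Markov's inequality, the even integers below $\bar q=4(k_*+1)/x_J^2$ have mass at least $1/4$. There are at most $\bar q$ of them, so one has $\pi_q\ge1/(4\bar q)$. For this $q$, the bracket in equation 7 is at least $1/(16(k_*+1))$. Since $q+k_*\le401(k_*+1)/\delta^2$, equation 6 gives the claim. □

**Lemma 6** (Compression). *Suppose $\|\widehat M_t-M_t\|_{\rm op}\le\eta$ for $2\le t\le m$. Then every cluster, heavy or not, satisfies*
$$p_\nu(k_*)\,\|(I-V_mV_m^\top)e_\nu^{\otimes m}\|_2\le(2^{k_*+1}m\eta)^{1/2}.$$

*Proof.* The matrix $M_t$ is positive semidefinite of rank at most $s$. By Weyl's inequality, every discarded eigenvalue of $\widehat M_t$ is at most $\eta$. A unit vector $x$ orthogonal to the columns of $U_t$ therefore satisfies $x^\top M_tx\le2\eta$. All weights are nonnegative, so
$$p_\nu(2t)\,\|(I-U_tU_t^\top)y_{\nu,t}\|_2^2\le2\eta.$$
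For even $k$ with $4\le k\le k_*$, Cauchy–Schwarz in equation 5 gives
$$p_\nu(k_*)^2\le\frac{\sqrt{k!\,(2k_*-k)!}}{k_*!}\,p_\nu(k)\,p_\nu(2k_*-k)\le2^{k_*}p_\nu(k).$$
Since $V_t^\top e_\nu^{\otimes t}=U_t^\top y_{\nu,t}$ and $\|y_{\nu,t}\|_2=\|V_{t-1}^\top e_\nu^{\otimes(t-1)}\|_2$, the losses telescope:
$$\|(I-V_mV_m^\top)e_\nu^{\otimes m}\|_2^2=1-\|V_m^\top e_\nu^{\otimes m}\|_2^2=\sum_{t=2}^m\|(I-U_tU_t^\top)y_{\nu,t}\|_2^2.$$
Combining the three displays proves the lemma. □

**Lemma 7** (Random proposals). *Suppose $p_J(k_*)\ge\alpha$ and $\|\widehat M_t-M_t\|_{\rm op}\le\eta$ for $2\le t\le m+1$. Suppose also that*
$$e^{-m\gamma^2/2}\le\gamma\alpha/2,\qquad s\eta+2s(2^{k_*+1}m\eta)^{1/2}\le7^{-m}\gamma\alpha/4.\tag{8}$$
*Then one proposal satisfies $\min_\pm\|\widehat e\pm e_J\|_2\le6\gamma$ with probability at least $7^{-m}/4$.*

*Proof.* Let $\Xi=\xi_1\otimes\dots\otimes\xi_m$, so that $\mathbb E\,\Xi\Xi^\top=I$. Define
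$$W_\nu=p_\nu(k_*)\langle e_\nu^{\otimes m},\Xi\rangle^2,\qquad\Psi=\sum_\nu W_\nu e_\nu e_\nu^\top.$$
The matrix $(\bar\xi\otimes I_d)^\top M_{m+1}(\bar\xi\otimes I_d)$ has the same form, with $e_\nu^{\otimes m}$ replaced by $V_mV_m^\top e_\nu^{\otimes m}$ inside $W_\nu$. For tensors $A,A'$ of norm at most one, $\mathbb E|\langle A,\Xi\rangle^2-\langle A',\Xi\rangle^2|\le2\|A-A'\|_F$. Also $\mathbb E\|\bar\xi\|_2^2\le s$. Lemma 6 thus gives
$$\mathbb E\|\widehat\Psi-\Psi\|_{\rm op}\le s\eta+2s(2^{k_*+1}m\eta)^{1/2}.$$
By equation 8 and Markov's inequality, $\|\widehat\Psi-\Psi\|_{\rm op}\le\gamma\alpha$ except with probability $7^{-m}/4$.

The event that $(e_J^\top\xi_t)^2\ge2$ for every $t$ has probability at least $7^{-m}$. Condition on values of the $e_J^\top\xi_t$ in this event. Writing $d_\nu=\operatorname{dist}(e_\nu,e_J)$, we have
$$\mathbb E\big[(e_\nu^\top\xi_t)^2\mid e_J^\top\xi_t\big]=(1-d_\nu^2)(e_J^\top\xi_t)^2+d_\nu^2\le(1-d_\nu^2/2)(e_J^\top\xi_t)^2.$$
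The conditional mean of $\sum_{d_\nu>\gamma}W_\nu/W_J$ is therefore at most $e^{-m\gamma^2/2}/\alpha\le\gamma/2$. With conditional probability at least $1/2$, this ratio is at most $\gamma$.

All these events hold together with probability at least $7^{-m}/4$. On their intersection, $W=\sum_{d_\nu\le\gamma}W_\nu\ge W_J\ge\alpha$, and
$$\|\widehat\Psi-We_Je_J^\top\|_{\rm op}\le3\gamma W.$$
The top eigenvalue of $\widehat\Psi$ is then at least $(1-3\gamma)W$. Projecting its eigenvector equation onto $e_J^\perp$ gives $\operatorname{dist}(\widehat e,e_J)\le3\gamma/(1-3\gamma)\le4\gamma$. The claim follows because $\min_\pm\|\widehat e\pm e_J\|_2\le\sqrt2\operatorname{dist}(\widehat e,e_J)$. □

### C.2 Proof of the main theorem

**Part 1. Constants and sample size.** Fix $c_0$ as required in Part 3. Since $\log(1/\alpha)=O(\log N+\log m)$, a sufficiently large $C_1$ ensures the first inequality in equation 8, together with
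$$\mu(102m/\delta^2)^{-5/2}\ge4e^{1-m},\qquad s\lceil\log_2(1/\delta)\rceil\exp\{-(8/7)^m/4\}\le0.01.\tag{9}$$
Next choose $\eta=N^{-C_2}\le e^{-2m}$ so that the second inequality in equation 8 holds. None of these choices depends on $\tau$ or $d$.

If $C$ is large, the condition $\tau\le N^{-C}$ and Lemma 3 make every bias in Lemma 4 at most $\eta/2$. As long as $|\mathcal L|\le s$, the algorithm computes $N^{O(1)}$ statistics; we stop it if the list ever becomes longer. Each statistic uses a fresh batch, so Lemma 4 applies conditionally on the past. By Chebyshev's inequality and a union bound, batches of size $d^4N^{O(1)}\tau^{-6}$ make all errors at most $\eta$ with probability at least $0.99$. For large $C$, these batches use at most half the data.

**Part 2. Pattern selection.** We prove the following invariant: at the start of each iteration, $|\mathcal L|\le s$ and every heavy center is within distance $R$ of $\mathcal L$. It holds trivially for $R=1$.

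Let $J$ be heavy, and choose $v\in\mathcal L$ with $x_J\le R$. We claim that some candidate is within $R/10$ of $u_J$. If $x_J\le R/10$, then $v$ is such a candidate. Otherwise Lemmas 5 and 7 apply. Except with probability $\exp\{-(8/7)^m/4\}$, one of the $8^m$ proposals is then within $6\gamma$ of $\pm e_J$.

Write $u_J=v\cos\vartheta_0\pm e_J\sin\vartheta_0$ with the matching sign, so that $|\sin\vartheta_0|=x_J\le R$. A grid angle $\vartheta$ within $R/40$ of $\vartheta_0$, modulo $2\pi$, gives
$$\|v\cos\vartheta+\widehat e\sin\vartheta-u_J\|_2\le\sqrt2R/40+6\gamma R<R/10.$$
This bounds the distance from $u_J$ to the line through the candidate, and proves the claim. By equation 9, the total probability of a missed proposal, over all iterations and heavy clusters, is at most $0.01$.

Now consider pruning, with $K=2\lceil50m/R^2\rceil\le102m/\delta^2$. By equations 6 and 9, a candidate within $R/10$ of a heavy center has
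$$Q\ge\mu K^{-5/2}(1-R^2/100)^{K/2}\ge\mu K^{-5/2}e^{-m-1}\ge4e^{-2m},$$
so it survives. A candidate farther than $R/5$ from every center has $Q\le(1-R^2/25)^{K/2}\le e^{-2m}$, so it is deleted.

Every survivor is thus within $R/5$ of one of at most $s$ centers. A subset with pairwise distances greater than $2R/5$ therefore has at most $s$ elements. By maximality, the new list comes within $R/10+2R/5=R/2$ of every heavy center. This proves the invariant. At termination, every heavy cluster $\nu$ has some $v_\nu\in\mathcal L$ with $\operatorname{dist}(v_\nu,u_\nu)\le\delta$.

**Part 3. Approximation.** Let $r^\circ(x)=b^\top x+\sum_{\nu\text{ heavy}}A_\nu|v_\nu^\top x|$, which belongs to $\mathcal H$. For unit vectors $v,w$ at angle $\vartheta\le\pi/2$,
$$\big\|\nabla|v^\top x|-\nabla|w^\top x|\big\|_{L^2}^2=2-2(1-2\vartheta/\pi)\cos\vartheta\le5\operatorname{dist}(v,w).$$
Move each neuron to its center, move each heavy center to $v_\nu$, and remove the other clusters. For small $c_0$ and large $C$, this gives
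$$\|\nabla(r^\circ-r^\star)\|_{L^2}\le\frac B2\Big(\sqrt{5s\sqrt\tau}+\sqrt{5\delta}\Big)+\frac\varepsilon{20}\le\frac\varepsilon{10}.$$

If $f$ has Hermite components $f_K$, then $\|\Delta f\|_{L^2}^2=2\sum_K(1-\rho^K)\|f_K\|_{L^2}^2$. Since $2\tau^2\le1-\rho^K\le2K\tau^2$ for $K\ge1$,
$$4\tau^2\operatorname{Var}f\le\|\Delta f\|_{L^2}^2\le4\tau^2\|\nabla f\|_{L^2}^2.\tag{10}$$

**Part 4. The convex fit.** Let $\mathcal K(r)=\mathbb E[\ell(Y\Delta r)-\ell(Y\Delta r^\star)]$, which is the expected Kullback–Leibler divergence between the label distributions. Pinsker's inequality and $\ell''\le1/4$ give
$$2\|\sigma(\Delta r)-\sigma(\Delta r^\star)\|_{L^2}^2\le\mathcal K(r)\le\tfrac18\|\Delta r-\Delta r^\star\|_{L^2}^2.$$
By Part 3, $\mathcal K(r^\circ)\le\tau^2\varepsilon^2/200$.

The list $\mathcal L$ is independent of the held-out data. The margins of $\mathcal H$ are linear in at most $d+s$ features, each with second moment at most $4\tau^2$, and the coefficient vector has Euclidean norm at most $B$. Symmetrization and contraction for the 1-Lipschitz function $\ell-\ell(0)$ bound the expected uniform deviation of the empirical loss by $O(\tau B\sqrt{(d+s)/n})$. By Markov's inequality and the bound on $n$, this deviation is at most $\tau^2\varepsilon^2/800$ with probability at least $0.98$. Allowing an optimization error of $\tau^2\varepsilon^2/400$, we obtain $\mathcal K(\widehat r)\le\tau^2\varepsilon^2/100$.

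Finally, $|\sigma(t)-1/2-t/4|\le|t|^3/48$, and both $\Delta\widehat r$ and $\Delta r^\star$ have $L^6$ norm $O(\tau B)$. Therefore
$$\|\Delta\widehat r-\Delta r^\star\|_{L^2}\le4\sqrt{\mathcal K(\widehat r)/2}+O(\tau^3B^3)\le2\tau\varepsilon.$$
Equation 10 now gives $\mathcal E(\widehat r,r^\star)\le\varepsilon^2$. The failure probabilities sum to less than $0.1$. The bounds on width and running time follow from $|\mathcal L|\le s$ and Sections 2.2 and 2.3. □
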